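\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[title]{appendix}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{notations}{Notations}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Sharp lower bounds on the remainder for the median of a jittered negative binomial distribution and a critical tail exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask whether the remainder in Ouimet's approximation of the median of a jittered $\mathrm{NegBin}(r,p)$ random variable can be reduced by replacing the uniform jitter with another one whose law does not depend on $p$.
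We treat two regimes.
First, as $r\to\infty$, we show without any moment assumption that a fixed jitter can improve the remainder from $\OO(r^{-1})$ to $\oo(r^{-1})$ for at most one value of $p$.
Second, for each fixed $r>0$, we compare the median with affine functions of the odds $p/(1-p)$ as $p\to1$.
If the jitter has a finite absolute moment of order $\alpha_r$, then the upper limit of the absolute remainder times the mean is at least an explicit positive constant, and the uniform jitter attains this constant.
Here $\alpha_r\in(1,2)$ is the order of the fractional derivative of the $\mathrm{Gamma}(r)$ distribution function that vanishes at the gamma median.
The moment order cannot be lowered: we construct jitters of tail index $\alpha_r$ whose remainder is smaller than any prescribed power of $1-p$.
\end{abstract}

\begin{keyword}
negative binomial distribution \sep median \sep jittering \sep lower bound \sep heavy tails \sep robust estimation
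\MSC[2020]{Primary: 62E20 Secondary: 62F35, 60E15, 41A60}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $K\sim\mathrm{NegBin}(r,p)$, with $r>0$, $p\in(0,1)$ and $q:=1-p$, so that
\[
\PP(K=k)=\frac{\Gamma(r+k)}{\Gamma(r)\,k!}\,q^rp^k,\qquad k\in\N_0.
\]
A \emph{jitter} is a real random variable $V$ independent of $K$. We write
\[
M_V=M_V(r,p):=\inf\{x\in\R:\PP(K+V\le x)\ge\tfrac12\}
\]
for the median of $K+V$. For $U\sim\mathrm{Uniform}(0,1)$, \citet[Theorem~2]{Ouimet2023} found that
\begin{equation}\label{eq:Ouimet}
M_U(r,p)=\frac{rp}{q}+\frac12-\frac{1+p}{6q}+\OO(r^{-1}),\qquad r\to\infty.
\end{equation}
The main term equals $\frac13+(r-\frac13)p/q$. It is affine in the odds, so it can be solved for $p$, and this yields a robust estimator of $p$ in closed form when $r$ is known. Our objective is to decide whether another jitter leaves a smaller remainder. Since $p$ is the unknown parameter, the law of the jitter is not allowed to depend on it.

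Section~\ref{sec:expansions} collects the expansions that we need, and Section~\ref{sec:main} contains the main results.
In Section~\ref{sec:large.r}, we prove that a fixed jitter, whatever its tails, can achieve the remainder $\oo(r^{-1})$ in \eqref{eq:Ouimet} for at most one value of $p$, even if the constant term is adjusted.
In Section~\ref{sec:fixed.r}, we fix $r$ and allow the jitter and the affine function to depend on it. We identify a constant $\gamma_r>0$ and an exponent $\alpha_r\in(1,2)$ such that
\[
\min_{V:\ \EE|V|^{\alpha_r}<\infty}\ \ \min_{a,b\in\R}\ \ \limsup_{p\to1}\ \frac{rp}{q}\,\Big|M_V(r,p)-a-b\,\frac pq\Big|=\gamma_r,
\]
and we show that $V=U$ is a minimizer.
In Section~\ref{sec:heavy}, we show that no smaller moment order gives such a bound. For each $N$, there is a jitter with $\PP(V>x)\asymp x^{-\alpha_r}$ whose remainder is $\OO(q^N)$. For the geometric distribution ($r=1$), the two constants are $\gamma_1=(3-2\log2)/24$ and $\alpha_1\approx1.563$.

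\begin{notations}
We put
\[
t:=p/q,\qquad s:=1+2t,\qquad \mu:=\EE K=rt,\qquad \sigma^2:=\mathrm{Var}(K)=rt(1+t)=\mu/q,
\]
and $G(k):=\PP(K\le k)$ for $k\in\Z$. The parameter $r$ is real, also when it tends to infinity. Implied constants, and constants called $C$, may depend on the jitter and on whichever of $r$ and $p$ is held fixed. The standard normal density and distribution function are $\phi$ and $\Phi$. The variables $U_0,U_1,\dots$ are copies of $U$, independent of each other and of everything else. We say that $V$ is \emph{uniform modulo~$1$} if its fractional part $\{V\}$ has the law of $U$.
\end{notations}

\section{Expansions of the distribution function}\label{sec:expansions}

We need one expansion for each regime. The first is centered at $\mu-s/6$, which simplifies its skewness term.

\begin{lemma}[Normal regime]\label{lem:normal}
Fix $p$. There are an odd polynomial $A_p$ and an even polynomial $B_p$ such that, as $r\to\infty$ and uniformly for $k\in\Z$,
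\begin{equation}\label{eq:normal}
G(k)=\Phi(z)+\phi(z)\Big\{-\frac{sz^2}{6\sigma}+\frac{A_p(z)}{\sigma^2}+\frac{B_p(z)}{\sigma^3}\Big\}+\OO(\sigma^{-4}),
\end{equation}
where $z:=j/\sigma$ and $j:=k+\frac12-\mu+\frac s6$. Moreover,
\begin{equation}\label{eq:B0}
B_p(0)=\frac{s}{45}-\frac{s^3}{405}=\frac s6\cdot\frac{16}{135}-t(1+t)\,\frac{4s}{405}.
\end{equation}
\end{lemma}

Let $X\sim\mathrm{Gamma}(r,1)$, with density $f$, distribution function $F$ and median $\nu$. Both $f$ and $F$ vanish on the negative half-line.

\begin{lemma}[Gamma regime]\label{lem:gamma}
Fix $r$ and let $\lambda:=-\log p$. For all $k\in\Z$,
\begin{equation}\label{eq:sandwich}
F(\lambda k)\le G(k)\le F(\lambda(k+r+1)).
\end{equation}
As $\lambda\to0$, uniformly for $y:=\lambda(k+\frac{r+1}{2})$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:gamma}
G(k)=F(y)-\lambda^2\,\frac{(r-1)(y+r+1)}{24y}\,f(y)+\OO(\lambda^4).
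\end{equation}
\end{lemma}

The jitter enters these expansions after being rounded to a shifted lattice. For $x\in\R$, define $W_x:=x-\frac12-\lfloor x-V\rfloor$. Then
\begin{equation}\label{eq:W}
\PP(K+V\le x)=\EE\,G(x-\tfrac12-W_x),\qquad W_{x+1}=W_x,\qquad |W_x-V|\le\tfrac12.
\end{equation}
Let $w_2(x)$ and $w_3(x)$ be the second and third central moments of $W_x$, when they exist.

\begin{lemma}[Rounding]\label{lem:rounding}
\leavevmode
\begin{enumerate}[(a)]
\item Let $V$ be uniform modulo $1$ with $\EE V^2<\infty$. Then $\EE W_x=\EE V$ for all $x$, the function $w_2$ is continuous, and $w_2(\EE V)\ge\frac14$. If $V$ is bounded, $w_3$ is continuous too.
\item If $V=U$ and $u=\{x\}$, then $w_2(x)=u(1-u)$ and $w_3(x)=u(1-u)(2u-1)$.
\item If $V=v+U_1+\dots+U_n$ with $v\in\R$, then for all $x$ the first $n$ moments of $W_x$ are those of $V+U_0-\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proofs of Lemmas~\ref{lem:normal}--\ref{lem:rounding}]
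See Appendix~\ref{app:expansions}.
\end{proof}

\begin{remark}
These tools are classical in nature. Lemma~\ref{lem:normal} is a lattice Edgeworth expansion in the sense of \citet{Esseen1945} and \citet{Kolassa1990}. It goes one order beyond the continuity correction of \citet{Ouimet2023}, which we do not use. The binomial counterpart of \eqref{eq:B0} was computed by \citet{Elezovic2026}. Expansions of the incomplete beta function such as \eqref{eq:gamma} go back to \citet{Wise1950}. The facts in Lemma~\ref{lem:rounding}, including the role of the number $\frac14$, are known in the theory of dithered quantizers; see \citet{Gray1993} and \citet{Wannamaker2000}.
\end{remark}

\section{Lower bounds and examples}\label{sec:main}

\subsection{The remainder as $r\to\infty$}\label{sec:large.r}

Bounds on the difference between the median and the mean were obtained by \citet{Chen1986} and \citet{Choi1994} for the Poisson distribution, and by \citet{vandeVen1993} for the negative binomial distribution. Jittering goes back to \citet{Stevens1950} and was applied to quantiles of counts by \citet{Machado2005}. \citet{Coeurjolly2020} proved that the median of a uniformly jittered Poisson variable of mean $\mu$ is $\mu+\frac13+\mathcal{H}(\{\mu\})/\mu+\oo(1/\mu)$, with an explicit nonconstant function $\mathcal H$. This is the earlier result closest to ours, since it shows that the order $1/\mu$ is exact for the uniform jitter. The leading terms were then found for the negative binomial distribution by \citet{Ouimet2023}, and for the Skellam distribution by \citet{Denakpo2026}. These three papers consider the uniform jitter only, and we know of no earlier lower bound that covers other jitters.

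Given a jitter $V$ and two functions $c,d:(0,1)\to\R$, put
\[
\rho(p):=\limsup_{r\to\infty}\ \mu\,\Big|M_V(r,p)-\mu-c(p)-\frac{d(p)}{r}\Big|\in[0,\infty].
\]

\begin{theorem}\label{thm:large.r}
Let $V$ be any jitter whose law depends on neither $r$ nor $p$, and let $c$ be arbitrary.
\begin{enumerate}[(i)]
\item If $d\equiv0$, then for all $p_1<p_2$, with the corresponding values $q_i$ and $s_i$,
\[
\frac{\rho(p_1)}{q_1}+\frac{\rho(p_2)}{q_2}\ge(s_2-s_1)\Big(\frac{7}{360}+\frac{s_1^2+s_1s_2+s_2^2}{405}\Big).
\]
In particular, $M_V=\mu+c(p)+\oo(r^{-1})$ holds for at most one $p$. For any one prescribed $p$, it holds for some bounded jitter and some $c(p)$.
\item If $d$ is an affine function of $t$, then
\[
\sup_{0<p<1}\rho(p)\ge\frac{71}{1620}.
\]
Equality holds for $V=U$, $c(p)=\frac12-\frac s6$ and $d(p)=\frac{4s}{405}$.
\end{enumerate}
\end{theorem}

The proof compares two values of $p$ at nearly the same variance and at the same position relative to the lattice. The term $\Phi(z)$ in \eqref{eq:normal}, whose expectation cannot be expanded without moments, then cancels. The leading term that remains has a fixed sign.

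\begin{proof}[Proof of Theorem~\ref{thm:large.r}]
We first restate Lemma~\ref{lem:normal} on a reference scale $\tau$ with $\tau^2=\sigma^2+\OO(1)$. By Taylor's formula, uniformly in $k$ and for bounded $h$,
\begin{equation}\label{eq:first.order}
G(k)=\Phi(z)+\frac{\phi(z)}{\tau}\Big(h-\frac{sz^2}{6}\Big)+\OO(\tau^{-2}),\qquad\text{where } z=\frac{j-h}{\tau}.
\end{equation}
Next, let $e$ be a constant and take $z=(j-e\sigma^{-2})/\tau$. Then $j/\sigma=z(1+\chi\tau^{-2})+e\sigma^{-3}$ with $\chi=\OO(1)$, and Taylor's formula gives
\begin{equation}\label{eq:third.order}
G(k)=\Phi(z)+\phi(z)\Big\{-\frac{sz^2}{6\tau}+\frac{A_p(z)+\chi z}{\tau^2}+\frac{B_p(z)+e-\frac{s\chi}{6}(3z^2-z^4)}{\tau^3}\Big\}+\OO(\tau^{-4}).
\end{equation}
In Steps 1--3, we assume that $\rho(p_1)$ and $\rho(p_2)$ are finite for some $p_1<p_2$.

\smallskip
\emph{Step 1: $V$ is uniform modulo $1$.}
Take $p=p_1$, real numbers $x<y<x+1$, and $\varepsilon>0$. For large $n\in\N$, choose $r$ and $r'$ so that the corresponding means satisfy $\mu+c(p)=n+x-\varepsilon$ and $\mu'+c(p)=n+y+\varepsilon$. Then $M_V(r,p)\le n+x$ and $M_V(r',p)>n+y$. Hence
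\[
\EE\big[G_{r}(n+\lfloor x-V\rfloor)-G_{r'}(n+\lfloor y-V\rfloor)\big]\ge0,
\]
where the subscript indicates the shape parameter. The two values of $j$ do not depend on $n$, and their difference is the bounded variable $\lfloor x-V\rfloor-\lfloor y-V\rfloor+y-x+2\varepsilon$. Multiply by $\sigma$ and let $n\to\infty$. By \eqref{eq:first.order} and bounded convergence,
\[
\PP(V\in(x,y]+\Z)=\EE\big[\lfloor y-V\rfloor-\lfloor x-V\rfloor\big]\le y-x+2\varepsilon.
\]
So the law of $\{V\}$ is bounded above by Lebesgue measure on $[0,1)$, and must equal it.

It follows that $K+V$ has a density bounded by $\max_k\PP(K=k)$. By \eqref{eq:first.order}, this maximum is at most $(1+\oo(1))/(\sqrt{2\pi}\sigma)$. Writing $\ell:=\mu+c(p)+d(p)/r$, we get, for $p\in\{p_1,p_2\}$,
\begin{equation}\label{eq:cdf.bound}
\limsup_{r\to\infty}\sqrt{2\pi}\,\sigma^3\,\big|\PP(K+V\le\ell)-\tfrac12\big|\le\rho(p)/q.
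\end{equation}

\emph{Step 2: $V$ has finite variance.}
Fix $\theta\in\R$ and let $\tau\to\infty$. For $i=1,2$, choose $r_i$ so that the quantities attached to $(r_i,p_i)$ satisfy $\sigma_i^2=\tau^2+\OO(1)$ and $\ell_i\in\theta+\Z$. Let $G_i$ be the random variable $G(\ell_i-\frac12-W_\theta)$ for these parameters. By \eqref{eq:W} and \eqref{eq:cdf.bound}, $\EE G_i=\frac12+\OO(\tau^{-3})$. The corresponding value of $j$ is
\[
a_i-W_\theta+e_i\sigma_i^{-2},\qquad\text{where } a_i:=c(p_i)+\frac{s_i}{6},\quad e_i:=t_i(1+t_i)\,d(p_i).
\]
By \eqref{eq:first.order} with $z=-W_\theta/\tau$ and bounded convergence, $\sqrt{2\pi}\,\tau\,\EE[G_1-G_2]\to a_1-a_2$. Thus $a_1=a_2$.

Put $Y:=W_\theta-a_1$ and $z:=-Y/\tau$. An odd polynomial is divisible by $z$, so \eqref{eq:third.order} yields
\begin{equation}\label{eq:difference}
\tau^3(G_1-G_2)=\phi(z)\Big\{\frac{s_2-s_1}{6}\,Y^2+Y\widetilde A(z)+\widetilde B(z)\Big\}+\OO(\tau^{-1}).
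\end{equation}
Here $\widetilde A$ and $\widetilde B$ are nonrandom polynomials whose degrees and coefficients stay bounded, and
\[
\widetilde B(0)=B_{p_1}(0)+e_1-B_{p_2}(0)-e_2.
\]
We have $|Y\widetilde A(z)|\le\frac{s_2-s_1}{12}Y^2+C\widetilde A(z)^2$, and the functions $\phi\widetilde A^2$ and $\phi\widetilde B$ are uniformly bounded. Taking expectations in \eqref{eq:difference} therefore gives $\EE[Y^2\phi(Y/\tau)]=\OO(1)$. By monotone convergence, $\EE Y^2<\infty$.

\smallskip
\emph{Step 3: the lower bounds.}
By \eqref{eq:first.order}, $\tau(G_1-\frac12)$ tends to $-Y/\sqrt{2\pi}$ and is bounded in absolute value by $C(1+|Y|)$. Hence $\EE Y=0$. The functions $\phi\widetilde A$ and $\phi\widetilde B$ are uniformly Lipschitz, so $\EE[Y\phi(z)\widetilde A(z)]\to0$ and $\EE[\phi(z)\widetilde B(z)]\to\phi(0)\widetilde B(0)$. Now \eqref{eq:cdf.bound} and \eqref{eq:difference} give
\begin{equation}\label{eq:key}
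\Big|\frac{s_2-s_1}{6}\,w_2(\theta)+B_{p_1}(0)+e_1-B_{p_2}(0)-e_2\Big|\le\frac{\rho(p_1)}{q_1}+\frac{\rho(p_2)}{q_2}.
\end{equation}
Choose $\theta=\EE V$, so that $w_2(\theta)\ge\frac14$ by Lemma~\ref{lem:rounding}(a). When $d\equiv0$, the inequality in (i) follows from \eqref{eq:B0} and \eqref{eq:key}, since $\frac1{24}-\frac1{45}=\frac7{360}$.

For (ii), we may assume that $\bar\rho:=\sup_p\rho(p)<\infty$. Fix $p_1$ and let $p=p_2\to1$. Since $1/q=(s+1)/2$, the inequality \eqref{eq:key} becomes
\[
\Big|\frac s6\Big(w_2(\theta)-\frac{16}{135}\Big)+\frac{s^2-1}{4}\Big(\frac{4s}{405}-d(p)\Big)\Big|\le\frac{s}{2}\,\bar\rho+\OO(1),\qquad s\to\infty.
\]
The function $\frac{4s}{405}-d(p)$ is affine in $s$, so it must vanish identically. It follows that $\bar\rho\ge\frac13(\frac14-\frac{16}{135})=\frac{71}{1620}$.

\smallskip
\emph{Step 4: attainment.}
Let $V$ be bounded and uniform modulo $1$. Put $x_0:=\mu-\frac s6+\EE V$ and $x:=x_0+h\sigma^{-2}$, with $h$ bounded. Expanding \eqref{eq:normal} at $z=0$ and using $\EE W_x=\EE V$, we get
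\[
\sqrt{2\pi}\,\sigma^3\big(\PP(K+V\le x)-\tfrac12\big)=h+\frac{w_3(x)-sw_2(x)}{6}+B_p(0)+\oo(1).
\]
The functions $w_2$ and $w_3$ are continuous and periodic. By \eqref{eq:B0}, we conclude that
\begin{equation}\label{eq:bounded.jitter}
M_V=x_0+\frac{4s}{405\,r}+\frac{s\big(w_2(x_0)-\frac{16}{135}\big)-w_3(x_0)}{6\sigma^2}+\oo(r^{-1}).
\end{equation}
For $V=U$, Lemma~\ref{lem:rounding}(b) gives $|w_2-\frac{16}{135}|\le\frac{71}{540}$ and $|w_3|\le\frac{1}{6\sqrt3}<\frac{71}{540}$. With the functions $c$ and $d$ given in (ii), we obtain $\rho(p)\le\frac q6(s+1)\frac{71}{540}=\frac{71}{1620}$ for every $p$.

Finally, take $V=Z+U_1+U_2+U_3$, where $Z$ has a two-point law with variance $1$. By Lemma~\ref{lem:rounding}(c), applied conditionally on $Z$, we have $w_2\equiv\frac43$ and $w_3\equiv\EE(Z-\EE Z)^3$. The latter can be any real number. For a given $p$, it can therefore be chosen to cancel the terms of order $r^{-1}$ in \eqref{eq:bounded.jitter}.
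\end{proof}

\subsection{The remainder when $r$ is known}\label{sec:fixed.r}

In the estimation problem of \citet{Ouimet2023}, $r$ is known, so both the jitter and the coefficients of the estimator may be tuned to it. The question is then how close $p\mapsto M_V(r,p)$ can be to an affine function of $t$. A question in the same spirit, namely which priors make a posterior median linear in the observation, is studied by \citet{Barnes2023} for Gaussian noise and by \citet{Barnes2025} for Poisson noise. Their results do not apply to additive jitters.

Recall from \citet{Chen1986} that $r-\frac13<\nu<r$. Define
\begin{equation}\label{eq:constants}
\kappa:=-\frac{f'(\nu)}{f(\nu)}=\frac{\nu+1-r}{\nu}>0,\qquad
v_r:=\frac{2\nu^2-(r-1)(\nu+r+1)}{12(\nu+1-r)},\qquad
\gamma_r:=\frac{r\kappa}{2}\Big(\frac14-v_r\Big).
\end{equation}
The Riemann--Liouville derivative of $F$ of order $\beta$, evaluated at $\nu$, is
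\begin{equation}\label{eq:D}
D(\beta):=\sum_{j=0}^\infty\frac{(-1)^j\,\Gamma(r+j)}{j!\,\Gamma(r)}\,\frac{\nu^{r+j-\beta}}{\Gamma(r+j+1-\beta)}.
\end{equation}
This is an entire function of $\beta$, with $D(0)=\frac12$, $D(1)=f(\nu)>0$ and $D(2)=f'(\nu)<0$. We also use
\[
\psi(z):=F(\nu-z)-\tfrac12+f(\nu)z,\qquad z\in\R,
\]
which satisfies
\begin{equation}\label{eq:psi}
|\psi(z)|\le C\min(|z|,z^2),\qquad \big|\psi(z)+\tfrac12\kappa f(\nu)z^2\big|\le C\min(z^2,|z|^3).
\end{equation}

\begin{lemma}\label{lem:constants}
Let $r>0$.
\begin{enumerate}[(a)]
\item The function $D$ has exactly one zero $\alpha_r$ in $(1,2)$. For $\alpha=\alpha_r$,
\[
\int_0^\infty\psi(z)z^{-\alpha-1}\rd z=0,\qquad\text{and}\qquad\int_0^y\psi(\pm z)z^{-\alpha-1}\rd z\le0\quad\text{for all } y>0.
\]
\item We have $v_r<\frac18$. In particular, $\gamma_r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:constants}.
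\end{proof}

\begin{theorem}[Optimality of the uniform jitter]\label{thm:fixed.r}
Fix $r>0$. Let $V$ be a jitter whose law does not depend on $p$ and which satisfies $\EE|V|^{\alpha_r}<\infty$. Then, for all $a,b\in\R$,
\begin{equation}\label{eq:fixed.r}
\limsup_{p\to1}\ \mu\,|M_V(r,p)-a-bt|\ge\gamma_r.
\end{equation}
Equality holds for $V=U$, $a=\frac12(1+\nu-r)$ and $b=\nu$.
\end{theorem}

Since $\nu=r-\frac13+\frac{8}{405r}+\OO(r^{-2})$ \citep{Choi1994,Berg2006}, we have $v_r\to\frac{16}{135}$ and $\gamma_r\to\frac{71}{1620}$ as $r\to\infty$. The two regimes thus lead to the same constant. The source of the bound is that an affine median requires the rounded jitter to have variance $v_r$, whereas rounding forces this variance to reach $\frac14$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed.r}]
Write $\alpha=\alpha_r$, and assume that the left-hand side of \eqref{eq:fixed.r} is finite. By \eqref{eq:sandwich}, $\lambda(K+V)\to X$ in law. Since $\lambda t\to1$, this forces $b=\nu$. Adding the same constant to $V$ and to $a$, we may assume that $a=(\nu-r)/2$.

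Put $x_0:=(\nu-r)/2+\nu t$ and $x:=x_0+h$, with $|h|\le1$. Let $G_x:=G(x-\frac12-W_x)$, so that $\EE G_x=\PP(K+V\le x)$. Since $t+\frac12=\frac12\coth(\lambda/2)$, the value of $y$ in Lemma~\ref{lem:gamma} is
\[
y=\nu+\lambda(h-W_x)+\frac{\nu\lambda^2}{12}+\OO(\lambda^4).
\]
By \eqref{eq:constants}, $\frac{\nu}{12}-\frac{(r-1)(\nu+r+1)}{24\nu}=\frac12\kappa v_r$. On the event $\Omega:=\{\lambda|V|\le\nu/2\}$, the expansion \eqref{eq:gamma} therefore gives
\begin{equation}\label{eq:near}
G_x=\tfrac12+f(\nu)\lambda(h-W_x)+\psi\big(\lambda(W_x-h)\big)+\tfrac12\kappa f(\nu)v_r\lambda^2+\OO\big(\lambda^3(1+|V|)\big).
\end{equation}
By \eqref{eq:sandwich}, there is a constant $C_0$ such that, for small $\lambda$ and every value of $V$, the variable $G_x$ lies between the two numbers $F(\nu-\lambda(V\pm C_0))$. Thus
\begin{equation}\label{eq:far}
|G_x-F(\nu-\lambda V)|\le\Delta(V,\lambda),\qquad \Delta(v,\lambda):=\PP\big(|\nu-X-\lambda v|\le\lambda C_0\big).
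\end{equation}
Neither \eqref{eq:near} nor \eqref{eq:far} uses any assumption on $V$.

\smallskip
\emph{Step 1: $V$ is centered and uniform modulo $1$.}
Since $\EE|V|<\infty$, we have $\PP(\Omega^c)=\oo(\lambda)$. By \eqref{eq:psi}, \eqref{eq:near} and dominated convergence,
\[
\EE G_x=\tfrac12+f(\nu)\lambda(h-\EE W_x)+\oo(\lambda).
\]
Fix $\theta\in\R$, take $h=\pm\varepsilon$, and let $t\to\infty$ along the values for which $x\in\theta+\Z$. Since $M_V-x_0\to0$, we get $|\EE W_\theta|\le\varepsilon$. Hence $\EE W_\theta=0$, that is, $\EE\lfloor\theta-V\rfloor=\theta-\frac12$ for all $\theta$. Taking increments in $\theta$ shows that $V$ is uniform modulo $1$, and then $\EE V=\EE W_\theta=0$.

\smallskip
\emph{Step 2: $V$ has finite variance.}
Take $h=C\lambda$, with $C$ so large that $x\ge M_V$ for all small $\lambda$. On $\Omega$, \eqref{eq:near} implies that
\[
G_x=\tfrac12-f(\nu)\lambda W_x+\psi(\lambda V)+\OO\big(\lambda^2(1+|V|)\big).
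\]
On $\Omega^c$ we have $\lambda\le2\lambda^2|V|/\nu$. By \eqref{eq:far}, the same formula holds there up to an additional error of at most $\Delta(V,\lambda)$. Since $\EE G_x\ge\frac12$ and $\EE W_x=0$, we obtain
\begin{equation}\label{eq:one.sided}
-\EE\,\psi(\lambda V)\le C\lambda^2+\EE\big[\Delta(V,\lambda)\ind_{\Omega^c}\big].
\end{equation}
We integrate this inequality against $\lambda^{-\alpha-1}\rd\lambda$ over $(0,\Lambda)$, with $\Lambda$ small.

Consider the right-hand side. For $|v|>2C_0$, the set of $\lambda>0$ such that $|\nu-X-\lambda v|\le\lambda C_0$ has length at most $2C_0|\nu-X|/(v^2-C_0^2)$. So $\int_0^\infty\Delta(v,\lambda)\rd\lambda\le Cv^{-2}$, and
\[
\int_0^\Lambda\Delta(v,\lambda)\ind_{\{\lambda|v|>\nu/2\}}\lambda^{-\alpha-1}\rd\lambda
\le C|v|^{\alpha-1}\ind_{\{\Lambda|v|>\nu/2\}}\le C|v|\Lambda^{2-\alpha}.
\]
Hence the right-hand side of \eqref{eq:one.sided} integrates to $\OO(\Lambda^{2-\alpha})$.

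On the left-hand side, \eqref{eq:psi} gives $\int_0^\infty|\psi(\lambda v)|\lambda^{-\alpha-1}\rd\lambda\le C|v|^\alpha$. The moment assumption thus allows us to apply Fubini's theorem. By Lemma~\ref{lem:constants}(a),
\[
I(v):=-\int_0^\Lambda\psi(\lambda v)\lambda^{-\alpha-1}\rd\lambda=-|v|^\alpha\int_0^{\Lambda|v|}\psi(z\operatorname{sgn}v)\,z^{-\alpha-1}\rd z\ge0\qquad\text{for all } v.
\]
By \eqref{eq:psi}, there is $\delta>0$ such that $I(v)\ge\delta v^2\Lambda^{2-\alpha}$ whenever $\Lambda|v|\le\delta$. Therefore $\EE[V^2\ind_{\{|V|\le\delta/\Lambda\}}]$ stays bounded as $\Lambda\to0$, and $\EE V^2<\infty$.

\smallskip
\emph{Step 3: the constant.}
Let $V$ be any centered jitter that is uniform modulo $1$ and has finite variance. Then $\PP(\Omega^c)=\oo(\lambda^2)$ and $\EE[|V|\ind_{\Omega^c}]=\oo(\lambda)$. For $h=\OO(\lambda)$, the estimates \eqref{eq:psi} and \eqref{eq:near} and dominated convergence yield
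\[
\EE G_x=\tfrac12+f(\nu)\lambda\Big\{h-\frac{\kappa\lambda}{2}\big(w_2(x)-v_r\big)\Big\}+\oo(\lambda^2).
\]
Since $w_2$ is continuous and periodic, $M_V=x_0+\frac{\kappa\lambda}{2}(w_2(x_0)-v_r)+\oo(\lambda)$. Also $\mu\lambda\to r$, so
\[
\limsup_{p\to1}\mu\,|M_V-x_0|=\frac{r\kappa}{2}\max_\theta|w_2(\theta)-v_r|.
\]
By Lemma~\ref{lem:rounding}(a), the maximum is at least $\frac14-v_r$. For $V=U-\frac12$, the range of $w_2$ is $[0,\frac14]$, and the maximum equals $\frac14-v_r$ because $v_r<\frac18$.
\end{proof}

Let $\hat m$ be the sample median of independent copies of $K+V$, and consider the estimators
\[
\hat p:=\frac{\hat m-a}{\hat m-a+b},\qquad a\in\R,\ b>0.
\]
Let $p_\infty$ be the same expression with $M_V$ in place of $\hat m$. It is well defined for $p$ near $1$, and it is the large-sample limit of $\hat p$ whenever $K+V$ has a unique median.

\begin{corollary}[Smallest asymptotic bias]\label{cor:bias}
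Under the assumptions of Theorem~\ref{thm:fixed.r}, for all $a\in\R$ and $b>0$,
\[
\limsup_{p\to1}\ q^{-3}\,|p_\infty-p|\ge\frac{\gamma_r}{r\nu}.
\]
Equality holds for $V=U$, $a=\frac12(1+\nu-r)$ and $b=\nu$.
\end{corollary}

\begin{proof}
We have $M_V-a-bt=b\,(p_\infty-p)/(q(1-p_\infty))$. Hence $p_\infty-p=\OO(q^3)$ if and only if $M_V-a-bt=\OO(q)$. In that case $b=\nu$ and $1-p_\infty\sim q$, and Theorem~\ref{thm:fixed.r} applies.
\end{proof}

For $r>\frac13$, the estimator of \citet[Corollary~1]{Ouimet2023} corresponds to $V=U$, $a=\frac13$ and $b=r-\frac13$. Since $M_U\sim\nu t$, its bias is $p_\infty-p\sim q\,(\nu-r+\frac13)/\nu$. Changing its two coefficients lowers the order of the bias from $q$ to $q^3$. After that, no jitter with a finite moment of order $\alpha_r$ improves even the constant. This limitation concerns estimators of the above closed form. One can instead match the sample median to $M_U(r,p)$ numerically, in the spirit of \citet{Maronna2021}.

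\subsection{Jitters with the critical tail}\label{sec:heavy}

We now show that the moment order in Theorem~\ref{thm:fixed.r} is sharp. The jitters below have finite moments of every order smaller than $\alpha_r$.

\begin{theorem}\label{thm:heavy}
Fix $r>0$ and write $\alpha=\alpha_r$.
\begin{enumerate}[(i)]
\item Let $V=L\,U_0^{-1/\alpha}+U_1+U_2$, where $L>0$ is defined by
\begin{equation}\label{eq:L}
\frac{\alpha L^2}{(\alpha-1)^2(\alpha-2)}=v_r-\frac14.
\end{equation}
Then $M_V(r,p)=\EE V+\frac12(\nu-r)+\nu t+\OO(q^{\alpha})$ as $p\to1$.
\item For every $N\in\N$, there are a number $a$ and a nonnegative jitter $V$, depending only on $r$ and $N$, such that $\PP(V>x)\asymp x^{-\alpha}$ as $x\to\infty$ and
\[
M_V(r,p)=a+\nu t+\OO(q^N),\qquad p\to1.
\]
\end{enumerate}
\end{theorem}

The left-hand side of \eqref{eq:L} is the usual formula for the variance of a Pareto variable, evaluated at an index for which it is negative. At the index $\alpha_r$, the leading effect of the tail on the median vanishes, and the Pareto variable acts like noise with this negative variance.

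\begin{proof}[Proof of Theorem~\ref{thm:heavy}(i)]
Let $Z:=LU_0^{-1/\alpha}$. Its density is $\alpha L^\alpha z^{-\alpha-1}$ on $(L,\infty)$, and its mean is $z_0:=\alpha L/(\alpha-1)$. Replace $V$ by $V-\EE V$, and use the notation of the proof of Theorem~\ref{thm:fixed.r} with $h=\OO(\lambda)$. The variable $Y:=W_x-Z$ is bounded. By Lemma~\ref{lem:rounding}(c),
\[
\EE[Y\mid Z]=-z_0,\qquad\EE[Y^2\mid Z]=z_0^2+\tfrac14.
\]
The derivative of $\psi(z)+\frac12\kappa f(\nu)z^2$ is $\OO(z^2)$ for $|z|\le2\nu/3$. So \eqref{eq:near} gives, on $\Omega$,
\begin{equation}\label{eq:Pareto}
G_x=\tfrac12+f(\nu)\lambda(h-W_x)+\psi(\lambda Z)+\tfrac12\kappa f(\nu)\lambda^2\big(v_r-2ZY-Y^2\big)+\OO(\lambda^3Z^2).
\end{equation}
Enlarge $C_0$ so that $|V-Z|\le C_0$. Then $|G_x-F(\nu-\lambda Z)|\le\Delta(V,\lambda)$. On $\Omega^c$, the product $\lambda Z$ is bounded away from $0$, so \eqref{eq:Pareto} holds there with the error $\OO(\lambda^2Z+\Delta(V,\lambda))$.

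The density of $V$ is $\OO(\lambda^{1+\alpha})$ on $\{v:\lambda|v|>\nu/2\}$, and $\int_\R\Delta(v,\lambda)\rd v=2C_0$. Hence
\[
\lambda^3\EE[Z^2\ind_\Omega]+\lambda^2\EE[Z\ind_{\Omega^c}]+\EE[\Delta(V,\lambda)\ind_{\Omega^c}]=\OO(\lambda^{1+\alpha}).
\]
By Lemma~\ref{lem:constants}(a) and \eqref{eq:psi},
\[
\EE\,\psi(\lambda Z)=-\alpha(\lambda L)^\alpha\int_0^{\lambda L}\psi(z)z^{-\alpha-1}\rd z=\tfrac12\kappa f(\nu)\lambda^2\,\frac{\alpha L^2}{2-\alpha}+\OO(\lambda^3).
\]
Taking expectations in \eqref{eq:Pareto}, we find
\[
\EE G_x=\tfrac12+f(\nu)\lambda h+\tfrac12\kappa f(\nu)\lambda^2\Big\{\frac{\alpha L^2}{2-\alpha}+z_0^2+v_r-\frac14\Big\}+\OO(\lambda^{1+\alpha}).
\]
The first two terms in the braces add up to $\alpha L^2/((\alpha-1)^2(2-\alpha))$, so the braces vanish by \eqref{eq:L}. Taking $h=\pm C\lambda^\alpha$ with $C$ large gives $M_V=x_0+\OO(\lambda^\alpha)$. Finally, $\lambda\sim q$.
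\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}(ii)]
Let $n:=N+1$ and $\mathcal E:=(\N\cup(\alpha+\N_0))\cap[1,n]$. We take $V=Z+U_1+\dots+U_n$ and construct the density of $Z$ in finitely many steps. We start from the density $\alpha(1+z)^{-\alpha-1}$ on $(0,\infty)$, whose Laplace transform is
\[
\mathcal L_0(\zeta)=\alpha\Gamma(-\alpha)\,\zeta^\alpha e^\zeta-\alpha e^\zeta\sum_{j=0}^\infty\frac{(-\zeta)^j}{j!\,(j-\alpha)}.
\]
Call a probability density on $(0,\infty)$ \emph{admissible} if it lies between two positive multiples of $(1+z)^{-\alpha-1}$, and its Laplace transform $\mathcal L$ is the sum of $\mathcal L_0$ and finitely many terms
\begin{equation}\label{eq:block}
\zeta^\beta R(\log\zeta)\,(1+L\zeta)^{-n-2},\qquad\beta\in\mathcal E,\quad\beta>\alpha,\quad L\ge1,\quad R\text{ a real polynomial}.
\end{equation}
Such an $\mathcal L$ is analytic off $(-\infty,0]$ and bounded on the sector $|\arg\zeta|\le3\pi/4$. For $\mathcal L_0$, the bound follows by rotating the path of integration in the Laplace transform by $\mp\pi/4$.

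\smallskip
\emph{Step 1: any term \eqref{eq:block} can be added if $L$ is large.}
Fix $\beta$ and $R$, with $R$ of degree $l$. Let $g$ be the inverse Laplace transform of \eqref{eq:block}, computed along the imaginary axis. It is real, and moving the path to the right shows that $g(z)=0$ for $z<0$. For $z>0$, we move the path to the rays $\arg\zeta=\pm3\pi/4$. There, $|e^{\zeta z}(1+L\zeta)^{-n-2}|\le C(1+(L+z)|\zeta|)^{-n-2}$. Therefore
\[
|g(z)|\le C(L+z)^{-\beta-1}\log^l(2+L+z),
\]
with $C$ independent of $L$. Since $\beta>\alpha$, we get $\sup_{z>0}(1+z)^{\alpha+1}|g(z)|\to0$ as $L\to\infty$. Also $\int g=0$, because \eqref{eq:block} vanishes at $\zeta=0$. So, for large $L$, adding $g$ to an admissible density gives an admissible density.

\smallskip
\emph{Step 2: an expansion for admissible densities.}
Fix $a\in\R$. Laplace inversion gives
\[
\PP(K+V\le a+\nu t)=\frac{1}{2\pi\ii}\int_{\mathrm{Re}\,\zeta=1/t}e^{\zeta(a+\nu t)}\big(1+t(1-e^{-\zeta})\big)^{-r}\Big(\frac{1-e^{-\zeta}}{\zeta}\Big)^n\mathcal L(\zeta)\,\frac{\mathrm{d}\zeta}{\zeta}.
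\]
The integrand is analytic off the half-lines $(-\infty,0]+2\pi\ii k$, $k\in\Z$. Let $\mathcal C$ be the union of the two rays $1+e^{\pm3\pi\ii/4}[0,\infty)$, oriented upwards. We deform the vertical line into the zigzag made of the pieces
\[
\zeta=2\pi\ii k+u/t,\qquad u\in\mathcal C,\quad|\mathrm{Im}\,u|\le\pi t,\qquad k\in\Z.
\]
On each piece, $|e^{\zeta(a+\nu t)}|\le Ce^{\nu\,\mathrm{Re}\,u}$, which decays exponentially in $|u|$. Moreover,
\[
|1+t(1-e^{-\zeta})|=(1+t)\,|1-e^{-(u/t+\lambda)}|\ge C^{-1}|u+t\lambda|\ge(\sqrt2\,C)^{-1}.
\]
For $k\ne0$, we have $|1-e^{-\zeta}|\le C|u|/t$ and $|\zeta|\ge\pi|k|$. These pieces contribute $\OO(t^{-n-1})$ in total. On the piece $k=0$, the part $|u|>\sqrt t$ contributes less than any power of $1/t$.

For $|u|\le\sqrt t$ and $\zeta=u/t$, write
\[
1+t(1-e^{-\zeta})=(1+u)\Big\{1+\frac{u}{1+u}\Big(\frac{1-e^{-\zeta}}{\zeta}-1\Big)\Big\}.
\]
The ratio $u/(1+u)$ is bounded on $\mathcal C$. In the variable $u$, the integrand is thus the product of $e^{\nu u}(1+u)^{-r}u^{-1}\mathcal L(\zeta)$ and a power series in $\zeta$. This series has constant term $1$, its coefficients are polynomials in $u/(1+u)$, and it converges uniformly for small $|\zeta|$. We expand its product with $\mathcal L(\zeta)$ into terms $\zeta^\beta\log^l\zeta$ with $\beta\in\{0\}\cup\mathcal E$, up to an error $\OO(|\zeta|^n)$. We then integrate each term over the whole of $\mathcal C$, which again costs less than any power of $1/t$. We use the identity
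\begin{equation}\label{eq:Hankel}
\frac{1}{2\pi\ii}\int_{\mathcal C}e^{\nu u}u^{\beta-1}(1+u)^{-r}\rd u=D(\beta).
\end{equation}
To check it, shift $\mathcal C$ to the right by $1$, expand $(1+u)^{-r}$ in decreasing powers of $u$, and apply Hankel's formula for $1/\Gamma$. Since $D(0)=\frac12$, we obtain
\begin{equation}\label{eq:all.orders}
\PP(K+V\le a+\nu t)=\frac12+\sum_{\beta\in\mathcal E}t^{-\beta}Q_\beta(\log t)+\OO(t^{-n}),
\end{equation}
with real polynomials $Q_\beta$.

\smallskip
\emph{Step 3: removing the terms one at a time.}
The polynomial $Q_1$ equals $aD(1)$ plus a constant that does not depend on $a$. We choose $a$ so that $Q_1=0$. Next, $Q_\alpha=\alpha\Gamma(-\alpha)D(\alpha)=0$ by the definition of $\alpha$.

Now let $\beta\in\mathcal E$ with $\beta>\alpha$. Adding the term \eqref{eq:block} with $R(\xi)=\xi^l$ leaves $Q_{\beta'}$ unchanged for $\beta'<\beta$. Differentiating \eqref{eq:Hankel} in $\beta$ shows that it adds to $Q_\beta(\xi)$ the polynomial
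\[
\sum_{j=0}^l\binom ljD^{(j)}(\beta)\,(-\xi)^{l-j},
\]
which does not depend on $L$. The entire function $D$ vanishes at $\beta$ to some finite order $j_0\ge0$. For $l\ge j_0$, the polynomial above has degree exactly $l-j_0$. These polynomials therefore span all real polynomials, and a suitable $R$ makes $Q_\beta=0$. By Step~1, the density remains admissible if $L$ is large.

Treating the elements of $\mathcal E$ in increasing order, we reach an admissible density for which the sum in \eqref{eq:all.orders} vanishes. The density of $K+V$ at $x$ is $\PP(K=\lfloor x-(V-U_1)\rfloor)$. By Stirling's formula, it is at least $1/(Ct)$ for $|x-a-\nu t|\le1$ and large $t$. Hence $M_V=a+\nu t+\OO(t^{1-n})$, as claimed.
\end{proof}

We do not know whether, for fixed $r$, some jitter with $\EE|V|^{\alpha_r}=\infty$ makes $M_V(r,p)$ exactly affine in $t$ for all $p\in(0,1)$.

\begin{appendices}

\section{Proofs of the expansions and of the rounding lemma}\label{app:expansions}

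\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Integrating the Dirichlet kernel and substituting $\omega=\xi/\sigma$, we get
\[
G(k)-\frac12=\frac1{2\pi}\int_{-\pi}^\pi\frac{\EE\sin((k+\frac12-K)\omega)}{2\sin(\omega/2)}\rd\omega
=-\frac{1}{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\mathrm{Im}\big[e^{-\ii\xi z}\Psi(\xi)\big]\frac{\mathrm{d}\xi}{\xi},
\]
where $\Psi(\xi):=\frac{\omega/2}{\sin(\omega/2)}\,\EE e^{\ii\omega(K-\mu+s/6)}$. For $|\omega|\le\pi$,
\[
|\EE e^{\ii\omega K}|=\big(1+2t(1+t)(1-\cos\omega)\big)^{-r/2}\le e^{-\xi^2/C},
\]
so the range $|\xi|>\sigma^{1/4}$ is negligible. The cumulants of $K$ of orders $3$, $4$ and $5$ are $s\sigma^2$, $\frac12(3s^2-1)\sigma^2$ and $(3s^3-2s)\sigma^2$. With $\eta:=\ii\xi$, put
\[
c_1:=\frac s6(\eta+\eta^3),\qquad c_2:=-\frac{\eta^2}{24}+\frac{3s^2-1}{48}\eta^4,\qquad c_3:=\frac{3s^3-2s}{120}\eta^5.
\]
For $|\xi|\le\sigma^{1/4}$, expanding $\log\Psi$ and exponentiating gives
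\[
\Psi(\xi)=e^{-\xi^2/2}\Big\{1+\frac{c_1}{\sigma}+\frac{c_2+c_1^2/2}{\sigma^2}+\frac{c_3+c_1c_2+c_1^3/6}{\sigma^3}\Big\}+\OO\big(\sigma^{-4}|\xi|e^{-\xi^2/4}\big).
\]
After integration over $\R$, the constant $1$ contributes $\Phi(z)-\frac12$. A monomial $\eta^m$ with $m\ge1$ contributes $-\mathrm{He}_{m-1}(z)\phi(z)$, where $\mathrm{He}_{m-1}$ is the Hermite polynomial. This proves \eqref{eq:normal}, with the stated parities. For $m=3,5,7,9$, the values of $-\mathrm{He}_{m-1}(0)$ are $1,-3,15,-105$. Therefore
\[
B_p(0)=-\frac{3s^3-2s}{40}+\Big(\frac{s}{72}+\frac{3s^3-s}{24}\Big)-\frac{17s^3}{324}=\frac s{45}-\frac{s^3}{405}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
For $k<0$, \eqref{eq:sandwich} is trivial. For $k\ge0$, the relation between the negative binomial and beta distributions gives $G(k)=\PP(\mathrm{Beta}(r,k+1)\le q)=\PP(S\le\lambda)$, where $S$ has a density on $(0,\infty)$ proportional to
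\[
(1-e^{-x})^{r-1}e^{-(k+1)x}=x^{r-1}e^{-Tx}\Big(\frac{\sinh(x/2)}{x/2}\Big)^{r-1},\qquad T:=k+\frac{r+1}{2}.
\]
The logarithmic derivative of $(1-e^{-x})/x$ lies in $(-1,0)$. So $S$ lies between $X/(k+\max(1,r))$ and $X/(k+\min(1,r))$ in the likelihood ratio order, and hence in the stochastic order. This proves \eqref{eq:sandwich}.

For large $T$, the density of $TS$ is proportional to
\[
f(u)\Big\{1+\frac{(r-1)u^2}{24T^2}+\OO\big(T^{-4}u^4e^{u/2}\big)\Big\}.
\]
After normalization,
\[
G(k)=\PP(TS\le y)=F(y)+\frac{r-1}{24T^2}\int_0^y\big(u^2-r(r+1)\big)f(u)\rd u+\OO(T^{-4}).
\]
The integral equals $-y(y+r+1)f(y)$, as one checks by differentiation. Since $T=y/\lambda$, this is \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
(a) The variable $W_x-V=\{x-V\}-\frac12$ is uniform on $[-\frac12,\frac12)$, so $\EE W_x=\EE V$. Since $V$ has no atoms, $x\mapsto W_x$ is almost surely continuous at any given point. The continuity of the moments follows by dominated convergence. For $x=\EE V$, we have $W_x-\EE V\in\Z+\frac12$, so $w_2(x)\ge\frac14$.

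(b) Here $W_x=u-\frac12+\ind_{\{U>u\}}$.

(c) Let $g$ be the density of $V+U_0-\frac12$. For $w\in x+\frac12+\Z$, we have $\PP(W_x=w)=\PP(|V-w|\le\frac12)=g(w)$. Hence $\EE W_x^m$ is the periodization of the continuous, compactly supported function $w^mg(w)$. The Fourier transform of $g$ vanishes to order $n+1$ on $2\pi\Z\setminus\{0\}$. For $m\le n$, the periodization is therefore the constant $\int w^mg(w)\rd w$.
\end{proof}

\section{The constants $\alpha_r$ and $v_r$}\label{app:constants}

\begin{proof}[Proof of Lemma~\ref{lem:constants}(a)]
For $\mathrm{Re}\,\beta<0$, termwise integration of the series of $F$ gives
\[
\int_0^\infty F(\nu-z)z^{-\beta-1}\rd z=\Gamma(-\beta)D(\beta).
\]
This Mellin transform is continued to $1<\mathrm{Re}\,\beta<2$ by subtracting the first two Taylor terms of $F(\nu-z)$ at $z=0$. The result is Marchaud's formula \citep{Samko1993}:
\begin{equation}\label{eq:Marchaud}
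\int_0^\infty\psi(z)z^{-\beta-1}\rd z=\Gamma(-\beta)D(\beta),\qquad1<\beta<2.
\end{equation}
We have $\psi(0)=0$ and $\psi'(z)=f(\nu)-f(\nu-z)$ for $z\neq\nu$. The density $f$ is unimodal, with mode $\max(r-1,0)<\nu$. Hence $\psi<0$ on $(-\infty,0)$. On $(0,\infty)$, the function $\psi$ first decreases and then increases to infinity. So there is $z_1>0$ such that $\psi<0$ on $(0,z_1)$ and $\psi>0$ on $(z_1,\infty)$.

It follows that $\int_0^\infty\psi(z)(z_1/z)^\beta z^{-1}\rd z$ is strictly decreasing in $\beta$. By \eqref{eq:Marchaud}, $D$ has at most one zero in $(1,2)$, and it has one because $D(1)>0>D(2)$. At this zero, the integral \eqref{eq:Marchaud} vanishes. The inequalities for the partial integrals follow from the signs of $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constants}(b)]
Put $\varepsilon:=\nu-r+\frac13\in(0,\frac13)$. Substitution in \eqref{eq:constants} shows that $v_r<\frac18$ is equivalent to
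\begin{equation}\label{eq:eps}
\varepsilon\Big(r-\frac{11}{18}+\frac{2\varepsilon}{3}\Big)<\frac1{27}.
\end{equation}
\citet{Berg2006} proved that $r\log(r/\nu)>\frac13$ for all $r>0$; see also \citet[Proposition~2.1]{Berg2008}. Thus $\nu<re^{-1/(3r)}$, and so $\varepsilon<1/(18r)$.

Suppose that $r\le\frac53$. Using $\varepsilon<\frac13$ for $r\le1$ and $\varepsilon<\frac1{18}$ for $r>1$, we get $r+2\varepsilon<\frac{11}{6}$. The bracket in \eqref{eq:eps} is then smaller than $2r/3$, and \eqref{eq:eps} follows.

Suppose now that $r>\frac53$. Then $m:=r-\frac13>\frac43$ and $\varepsilon<\frac1{30}$. The variable $(X/m)^{1/3}-1$ has a density proportional to
\[
H(u):=\exp\Big(-\frac{9mu^2}{2}-3m\int_0^u\frac{x^3}{1+x}\rd x\Big)\quad\text{for } u>-1,\qquad H(u):=0\quad\text{otherwise}.
\]
For $0<u\le\sqrt{2/3}$,
\[
\log\frac{H(u)}{H(-u)}=6m\int_0^u\frac{x^4}{1-x^2}\rd x\le m\Big(\frac65u^5+\frac{18}{7}u^7\Big).
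\]
For $u>\sqrt{2/3}$, the right-hand side exceeds $1$. In both cases,
\[
H(u)-H(-u)\le m\Big(\frac65u^5+\frac{18}7u^7\Big)e^{-9mu^2/2}.
\]
The median $u_0:=(1+\varepsilon/m)^{1/3}-1$ therefore satisfies
\[
\int_0^{u_0}H(u)\rd u=\frac12\int_0^\infty\big(H(u)-H(-u)\big)\rd u\le\frac{8}{1215\,m^2}\Big(1+\frac{10}{7m}\Big).
\]
Since $u_0\le\varepsilon/(3m)<1/(90m)$, we have $H\ge0.999$ on $[0,u_0]$ and $(1+u_0)^2<1.017$. Hence
\[
\varepsilon\le3mu_0(1+u_0)^2\le\frac{8.16}{405\,m}\Big(1+\frac{10}{7m}\Big).
\]
The bracket in \eqref{eq:eps} is at most $m-\frac14$, and $(1+\frac{10}{7m})(1-\frac1{4m})$ decreases in $m\ge\frac43$. So the left-hand side of \eqref{eq:eps} is at most $\frac{8.16}{405}\cdot\frac{29}{14}\cdot\frac{13}{16}<0.034<\frac1{27}$.
\end{proof}

\end{appendices}

\end{document}
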